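\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[inline]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\GL}{\mathrm{GL}(d)}
\newcommand{\one}{\mathbf 1}

\title{A Short Proof of Posterior Contraction and\\ Asymptotic Normality in Bayesian ICA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Independent component analysis (ICA) with known source densities is a parametric model for an unmixing matrix. Datta, Ghosh and Polson state that its posterior contracts at rate $N^{-1/2}$ up to signed permutations and is asymptotically normal in total variation. We give a short, self-contained proof under weaker assumptions. The likelihood ratio is multiplied by one explicit random weight, which cancels from Bayes' formula and makes the expected ratio decay exponentially in the local parameter. Dominated convergence then finishes the argument. The contraction assertion is proved exactly as stated. The normality assertion, as printed, is false for symmetric sources. We prove a necessary and sufficient condition for it, and show that it always holds once the posterior is conditioned on a small fixed neighborhood of the truth.
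\end{abstract}

\section{Introduction}\label{sec:intro}

In independent component analysis one observes an invertible linear mixture $X=W_0^{-1}S$ of independent sources and seeks the unmixing matrix $W_0$. A Bayesian analysis reports a posterior distribution for this matrix, and its frequentist justification rests on how fast that distribution concentrates and what shape it takes. The main theorem of \citet[Section~4]{DGP} addresses both questions when the source densities are known.

Two different tasks are involved. Expanding the likelihood at a single point $W_0+h/\sqrt N$ is routine. The difficult task is to integrate over $h$, because the parameter space is not compact, the likelihood can have several modes, and the prior is arbitrary away from them. We handle the second task with a random number $\omega_N\in(0,1]$ that does not depend on $h$. It satisfies $1/\omega_N=O_P(1)$ and
\[
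\E_0\big[\omega_N\times\text{likelihood ratio at }W_0+h/\sqrt N\big]\le e^{1-c\|h\|}
\qquad\text{for }\|h\|<\varepsilon\sqrt N,
\]
with a bound exponentially small in $\sqrt N$ away from the modes. Since the right side is integrable, the expansion at single points is all that is needed.

The contributions of this paper are
\begin{enumerate*}[label=(\arabic*)]
\item a proof of contraction and normality from this inequality, using only textbook probability and analysis;
\item the removal of the third-derivative, third-moment and envelope assumptions; and
\item a correction to the normality assertion, with an exact description of when its printed form holds.
\end{enumerate*}

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:theory} states the theorem and the key lemma. Section~\ref{sec:app} gives two examples, one of which shows that the correction is necessary. Section~\ref{sec:discuss} concludes. The complete proof is in Appendix~\ref{app:proofs}, and Appendix~\ref{app:mle} treats centering at a maximum likelihood estimator.

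\subsection{Connections with Previous Work}

\citet{DGP} argue through six lemmas. They bound third derivatives, prove a uniform law of large numbers for the Hessian, expand the likelihood uniformly on growing balls, and compare normalizing constants. Their Gaussian bound on the posterior kernel is derived for $\|h\|\le N^{1/6-\eta}$ and then asserted for all larger $h$, where it can fail (Section~\ref{sec:app}). We use none of their lemmas. For unknown source densities, \citet{Shen} obtain nonparametric contraction rates.

The closest earlier argument is Le Cam's proof of the general Bernstein--von Mises theorem, as presented by \citet[Theorem~10.1 and Lemma~10.3]{vdV}. It takes differentiability in quadratic mean and the existence of uniformly consistent tests as hypotheses. Supplying these inputs and the resulting local expansion for ICA, modulo its symmetries, calls for work corresponding to our Lemmas~\ref{lem:ident}--\ref{lem:sep}. That proof then builds a truncated-score test for nearby alternatives and an exponentially powerful test for distant ones. It passes by contiguity to a local prior mixture, compares the posterior and the normal law after conditioning both on a ball, and lets the radius grow slowly. Here those later steps are replaced by the one-line estimate \eqref{eq:chernoff} and dominated convergence.

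Other short arguments assume more or conclude less. \citet[Theorem~4]{Miller} applies dominated convergence for fixed data, assuming a cubic remainder bound on a fixed neighborhood and a uniform likelihood gap outside it. \citet{Brunel} assumes a concave log-likelihood, which the ICA model does not have in general. \citet{Rosa} uses Stein's method for scalar functionals, with a differentiable prior and in the bounded-Lipschitz metric.

Several of our ingredients are borrowed. Lemma~\ref{lem:ident} is a case of the identifiability theorem of \citet{Comon}, proved by the Hessian argument of \citet{Theis}. Lemma~\ref{lem:local} is Le Cam's square-root calculation \citep[Theorem~7.2 and Lemma~7.6]{vdV}. Both are reproved so that no work is left to a citation. The statistic inside the weight is a kernel discrepancy in the sense of \citet{Gretton}; \citet{CA} use such a discrepancy in place of the likelihood. Changing measure under a test function goes back to \citet{Schwartz}, and $1-\omega_N$ can be read as a randomized test whose level is not small. Exponential bounds on the expected square root of the likelihood ratio play a similar role in \citet{IH}. What we add is the weight and the shorter argument that it permits.

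\section{The Independent Components Model and Its Likelihood}\label{sec:model}

Let $S=(S_1,\dots,S_d)^\top$ have density $f(s)=\prod_k p_k(s_k)$. Write $\psi_k=(\log p_k)'$ and $\psi(s)=(\psi_k(s_k))_{k\le d}$. For $W\in\GL$, the law $P_W$ of $W^{-1}S$ has density
\[
p_W(x)=|\det W|\,f(Wx).
\]
The observations $x^{(1)},\dots,x^{(N)}$ are independent with law $P_0=P_{W_0}$. Expectations under $P_0$ and $P_W$ are written $\E_0$ and $\E_W$, and the symbols $o_P$ and $O_P$ refer to $P_0$. The prior $\Pi$ is a probability measure on an open set $\cW\subset\GL$ containing $W_0$. The likelihood ratio and the posterior are
\[
\Lambda_N(W)=\prod_{n=1}^N\frac{p_W(x^{(n)})}{p_{W_0}(x^{(n)})},
\qquad
\Pi_N(dW)\propto\Lambda_N(W)\,\Pi(dW).
\]

We identify $d\times d$ matrices with vectors in $\R^q$, $q=d^2$, so that $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. Let $U(x)\in\R^q$ be the gradient of $W\mapsto\log p_W(x)$ at $W_0$, and put
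\[
\cI=\E_0[UU^\top],\qquad
\cI[h]=\langle h,\cI h\rangle,\qquad
U_N=\frac1{\sqrt N}\sum_{n=1}^N U(x^{(n)}),\qquad
\Delta_N=\cI^{-1}U_N .
\]

Let $\cG$ be the group of signed permutation matrices and $d_\pm(W,W_0)=\min_{g\in\cG}\|W-gW_0\|$. The \emph{aligned} matrix is $W^\flat=g^{-1}W$, where $g$ attains this minimum and ties are broken in a fixed order. The symmetries of the sources form the set
\[
\cH=\{A\in\R^{d\times d}: AS\text{ has the same law as }S\}.
\]
Lemma~\ref{lem:ident} shows that $\cH$ is a subgroup of $\cG$.

\section{Theoretical results}\label{sec:theory}

\paragraph{Model and prior assumptions.}
\begin{enumerate}[leftmargin=3em]
\item[(B1)] \textbf{Sources:} each $p_k$ is positive and twice continuously differentiable, with mean zero and variance one.
\item[(B2)] \textbf{Nondegeneracy:} at most one $p_k$ is Gaussian, and the Fisher information $\cI$ is finite and positive definite.
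\item[(P)] \textbf{Prior:} $\Pi$ has a Lebesgue density $\pi$, extended by zero outside $\cW$. It is bounded near each point of $\cG W_0$, and it is positive and continuous at $W_0$.
\end{enumerate}
These conditions are contained in (A1)--(A3) and (P1) of \citet{DGP}. Their condition (A4) is not required.

\begin{theorem}[Contraction and asymptotic normality]\label{thm:main}
Assume {\rm(B1)}, {\rm(B2)} and {\rm(P)}, and consider the assertion
\begin{equation}\label{eq:bvm}
\Big\|\Pi_N\big(\sqrt N(W-W_0)\in\cdot\,\big)-\mathcal N(\Delta_N,\cI^{-1})\Big\|_{\rm TV}=o_P(1).
\end{equation}
\begin{enumerate}[label={\rm(\roman*)}]
\item For every sequence $M_N\to\infty$, we have $\Pi_N\big(d_\pm(W,W_0)>M_N/\sqrt N\big)=o_P(1)$.
\item Let $B$ be a Borel neighborhood of $W_0$ whose closure contains no other point of $\cH W_0$. Then \eqref{eq:bvm} holds with $\Pi_N(\,\cdot\mid B)$ in place of $\Pi_N$.
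\item Assertion \eqref{eq:bvm} itself holds if and only if
\begin{equation}\label{eq:criterion}
\Pi\big(\|W-gW_0\|<r\big)=o(r^{q})\quad\text{as }r\downarrow0,
\qquad\text{for every }g\in\cH\setminus\{I\}.
\end{equation}
\item If $\pi$ is continuous at every point of $\cH W_0$, then \eqref{eq:bvm} holds with $W^\flat$ in place of $W$.
\end{enumerate}
\end{theorem}

The theorem of \citet{DGP} consists of (i) and \eqref{eq:bvm}. Part (iii) therefore proves their normality assertion in every case in which it is true. If their lower bound on $\pi$ is imposed near all of $\cG W_0$, as (P1) is written, then \eqref{eq:criterion} says that $\cH=\{I\}$. If instead $\cW$ is restricted so that $W\mapsto P_W$ is injective on it, then \eqref{eq:criterion} is automatic, because $g\cW$ is a neighborhood of $gW_0$ disjoint from $\cW$. Parts (ii) and (iv) give normality up to signed permutations in the remaining cases.

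\paragraph{Reduction to $W_0=I$.}
Replace $x$ by $W_0x$ and $W$ by $WW_0^{-1}$. Likelihood ratios are unchanged. The parameter map is linear and invertible, commutes with left multiplication by $\cG$, and changes distances by bounded factors. It carries $\mathcal N(\Delta_N,\cI^{-1})$ to the corresponding law in the new model. The only property of $W^\flat$ that we use, namely that it equals $g^{-1}W$ near $gW_0$, is also preserved. \emph{In all lemmas and proofs we therefore take $W_0=I$.} Then $P_0$ has density $f$, and
\begin{equation}\label{eq:score}
\langle h,U(s)\rangle=\operatorname{tr}h+\psi(s)^\top hs .
\end{equation}

To define the weight, let $\gamma$ be the standard normal law on $\R^d$ and $\|\cdot\|_\gamma$ the norm of $L^2(\gamma)$. For a finite signed measure $\mu$ on $\R^d$, let
\[
K\mu(y)=\int e^{-\|x-y\|^2}\,\mu(dx).
\]
With $\mathbb P_N$ the empirical measure of the observations, set
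\[
T_N=\sqrt N\,K(\mathbb P_N-P_0),
\qquad
\omega_N=\exp\big(-\|T_N\|_\gamma-\cI[\Delta_N]\big)\in(0,1].
\]
Finally, write
\[
\rho(W)=\min\Big\{1,\ \min_{g\in\cH}\|W-g\|\Big\},
\qquad
\Gamma_N(h)=\exp\big(\langle h,U_N\rangle-\tfrac12\cI[h]\big).
\]

\begin{lemma}[Weighted domination]\label{lem:weight}
Under {\rm(B1)} and {\rm(B2)}, $1/\omega_N=O_P(1)$, and there is a constant $c>0$ such that for all $N\ge1$, $W\in\GL$ and $h\in\R^q$,
\[
\E_0\big[\omega_N\Lambda_N(W)\big]\le e^{1-c\sqrt N\rho(W)},
\qquad
\omega_N\Gamma_N(h)\le e^{-\cI[h]/4}.
\]
\end{lemma}

The lemma comes from a lower bound on the distance between $KP_W$ and $KP_0$ (Lemma~\ref{lem:sep}). Its first inequality disposes of all $W$ at a fixed distance from $\cH$. Near $\cH$, the two inequalities together upgrade the pointwise approximation of $\Lambda_N(I+h/\sqrt N)$ by $\Gamma_N(h)$ (Lemma~\ref{lem:local}) to an approximation in $L^1(dh)$. All four parts of the theorem are read off from that approximation.

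\paragraph{On the choice of center.}
An estimator $\widehat W_N$ is efficient when $\sqrt N(\widehat W_N-W_0)=\Delta_N+o_P(1)$. Moving the mean in \eqref{eq:bvm} by $o_P(1)$ moves the normal law by $o_P(1)$ in total variation, so any efficient estimator can supply the center. \citet{DGP} use $\Delta_N$ and also a local maximum likelihood estimator. Appendix~\ref{app:mle} checks that the latter is efficient under their assumptions.

\section{Applications}\label{sec:app}

In both examples the sources share a symmetric density whose score $\psi_1$ is bounded and vanishes only at zero. Boundedness makes $\cI$ finite. It is also positive definite. Indeed, if $\cI[h]=0$, then \eqref{eq:score} vanishes identically. Taking $s=0$ gives $\operatorname{tr}h=0$, taking $s=e_i$ then gives $h_{ii}=0$, and taking $s=e_i+te_j$ with $t\to\infty$ gives $h_{ij}=0$.

\paragraph{Case 1: Hyperbolic secant sources.}
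Let $p_k(s)\propto1/\cosh(as)$, with $a$ chosen to give unit variance. Take $\cW=\GL$ and a prior with independent standard normal entries. The score $-a\tanh(as)$ and its derivatives are bounded and all moments are finite, so every assumption of \citet{DGP} holds.

Both prior and likelihood are invariant under $W\mapsto-W$. Hence the half-space $\{\langle W,W_0\rangle>0\}$ has posterior probability exactly $1/2$ for every sample, whereas the normal approximation gives it probability tending to one. So \eqref{eq:bvm} is false here. Parts (i), (ii) and (iv) of Theorem~\ref{thm:main} apply.

\paragraph{Case 2: Student $t_3$ sources.}
The density $p_k(s)\propto(1+s^2)^{-2}$ has unit variance and score $-4s/(1+s^2)$. This family appears in the simulations of \citet{DGP}, but their condition (A4) excludes it because $\E|S_k|^3=\infty$. It satisfies (B1) and (B2), so Theorem~\ref{thm:main} covers it.

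\section{Discussion}\label{sec:discuss}

The proof is short because it never takes a supremum of the likelihood over the parameter. The single statistic $\|T_N\|_\gamma$ controls a bounded linear statistic adapted to each alternative, so every estimate is an expectation at one value of $W$. Nor does any error probability have to be made small by tuning a threshold: tightness of $1/\omega_N$ suffices. Like the original theorem, the result concerns the noiseless model with known source densities and fixed dimension.

\appendix

\section{Auxiliary Results and Proofs}\label{app:proofs}

Throughout, $W_0=I$ and (B1) and (B2) hold. The first two lemmas are classical.

\begin{lemma}[Identifiability]\label{lem:ident}
The set $\cH$ is a subgroup of $\cG$, and $p_{gW}=p_W$ for all $g\in\cH$ and $W\in\GL$.
\end{lemma}

\begin{proof}
Let $A\in\cH$. Comparing covariances gives $AA^\top=I$, and comparing the continuous densities gives $f(As)=f(s)$ for all $s$. In particular $p_{AW}=p_W$.

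The Hessian of $\log f$ is $D(s)=\operatorname{diag}(\psi_k'(s_k))$. Differentiating twice gives $D(As)A=AD(s)$, so $\psi_i'((As)_i)=\psi_j'(s_j)$ whenever $A_{ij}\ne0$. If a row of $A$ had nonzero entries in columns $j\ne l$, then $\psi_j'(s_j)=\psi_l'(s_l)$ for all $s$. Both functions would be constant and both sources Gaussian, contrary to (B2). So the orthogonal matrix $A$ has one nonzero entry per row, and $A\in\cG$. Since $\cH$ contains $I$ and is closed under products, it is a subgroup of the finite group $\cG$.
\end{proof}

\begin{lemma}[Pointwise expansion]\label{lem:local}
\leavevmode
\begin{enumerate}[label={\rm(\alph*)}]
\item If $0<t_j\to0$ and $h_j\to h$, then
\[
\frac{\sqrt{p_{I+t_jh_j}}-\sqrt f}{t_j}\to\tfrac12\langle h,U\rangle\sqrt f\ \text{ in }L^2(dx),
\qquad
\frac{p_{I+t_jh_j}-f}{t_j}\to\langle h,U\rangle f\ \text{ in }L^1(dx).
\]
\item $\E_0U=0$. For each fixed $h$, the variables $\Lambda_N(I+h/\sqrt N)$, $N>\|h\|^2$, are uniformly integrable and equal $\Gamma_N(h)+o_P(1)$.
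\end{enumerate}
\end{lemma}

\begin{proof}
(a) Call the first quotient $a_j$ and its claimed limit $a$. The map $W\mapsto\sqrt{p_W(x)}$ is $C^1$, and its derivative in direction $h$ is
\[
\tfrac12\big\langle hW^{-1},U(Wx)\big\rangle\sqrt{p_W(x)} .
\]
Hence $a_j\to a$ pointwise. By the substitution $s=Wx$, this derivative has squared $L^2$ norm $\cI[hW^{-1}]/4$. Since $a_j$ is the average of the derivatives in direction $h_j$ along the segment from $I$ to $I+t_jh_j$, Jensen's inequality gives $\limsup\int a_j^2\le\cI[h]/4=\int a^2$. Fatou's lemma applied to $2a_j^2+2a^2-(a_j-a)^2\ge0$ now gives $\int(a_j-a)^2\to0$. For the second limit, multiply $a_j$ by $\sqrt{p_{I+t_jh_j}}+\sqrt f$, which tends to $2\sqrt f$ in $L^2$.

(b) Put $v=\cI[h]$ and $L_N=\Lambda_N(I+h/\sqrt N)$, and let
\[
\xi_n=\sqrt{\frac{p_{I+h/\sqrt N}(x^{(n)})}{f(x^{(n)})}}-1,
\qquad
\eta_n=\frac{\langle h,U(x^{(n)})\rangle}{2\sqrt N}.
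\]
Part (a) says that $\E_0\sum_n(\xi_n-\eta_n)^2\to0$. From $\E_0(1+\xi_1)^2=1$ we get
\[
2N\E_0\xi_1=-N\E_0\xi_1^2\to-v/4 .
\]
In particular $\E_0\langle h,U\rangle=\lim2\sqrt N\,\E_0\xi_1=0$. So $2\sum_n(\xi_n-\eta_n)$ has mean tending to $-v/4$ and variance tending to zero. Because $U$ is square integrable, $\sum_n\eta_n^2\to v/4$ and $\max_n|\eta_n|\to0$ in probability, and the same then holds for the $\xi_n$. Therefore
\begin{equation}\label{eq:lan}
\log L_N=2\sum_n\log(1+\xi_n)=2\sum_n\xi_n-\sum_n\xi_n^2+o_P(1)=\langle h,U_N\rangle-\frac v2+o_P(1).
\end{equation}
By the central limit theorem, $L_N=\Gamma_N(h)+o_P(1)$ and $L_N$ converges in law to $e^Z$ with $Z\sim\mathcal N(-v/2,v)$. Finally,
\[
\E_0(L_N-M)^+=1-\E_0\min(L_N,M)\to1-\E\min(e^Z,M).
\]
Since $\E e^Z=1$, the limit tends to zero as $M\to\infty$, which gives uniform integrability.
\end{proof}

The next lemma is the only place where the noncompactness of $\GL$ needs attention.

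\begin{lemma}[Separation]\label{lem:sep}
There is $c>0$ such that $\|K(P_W-P_0)\|_\gamma\ge c\,\rho(W)$ for all $W\in\GL$.
\end{lemma}

\begin{proof}
We have $\|K\mu\|_\gamma\le|\mu|(\R^d)$. Also $\|K\mu\|_\gamma=0$ forces $\mu=0$, because $K\mu$ is the convolution of $\mu$ with a Gaussian, whose Fourier transform has no zeros.

Suppose that $\|K(P_{W_j}-P_0)\|_\gamma<\rho(W_j)/j$ for some sequence $W_j$. We pass to subsequences freely. Put $A_j=W_j^{-1}$, so that
\[
KP_{W_j}(y)=\E\, e^{-\|A_jS-y\|^2}
\qquad\text{and}\qquad
KP_{W_j}\to KP_0\ne0\ \text{ in }L^2(\gamma).
\]
If $\|A_j\|\to\infty$, we may assume $A_j/\|A_j\|\to A_*\ne0$. Since $S$ has a density, $A_*S\ne0$ almost surely. Then $\|A_jS\|\to\infty$ almost surely, and bounded convergence gives $KP_{W_j}\to0$, a contradiction.

We may therefore assume $A_j\to A$. Bounded convergence and the injectivity of $K$ show that $AS$ has law $P_0$, so $A\in\cH$. By Lemma~\ref{lem:ident}, replacing $W_j$ by $AW_j$ changes neither $P_{W_j}$ nor $\rho(W_j)$. After this replacement $W_j\to I$. Write $W_j=I+t_jh_j$ with $\|h_j\|=1$ and $h_j\to h$. Since $t_j\ge\rho(W_j)>0$, Lemma~\ref{lem:local}(a) gives
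\[
K\big(\langle h,U\rangle f\,dx\big)=\lim_j\frac{K(P_{W_j}-P_0)}{t_j}=0 .
\]
So $\langle h,U\rangle=0$ almost everywhere. Thus $\cI[h]=0$ with $\|h\|=1$, contrary to (B2).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
The function $K(\delta_x-P_0)$ takes values in $[-1,1]$ and has mean zero when $x\sim P_0$. Hence $\E_0\|T_N\|_\gamma^2\le1$. Since $\E_0U=0$, we also have $\E_0\cI[\Delta_N]=q$. Thus $1/\omega_N=O_P(1)$.

Fix $W$ and put $m=\|K(P_W-P_0)\|_\gamma$. Choose a unit vector $u\in L^2(\gamma)$ with $\langle u,K(P_W-P_0)\rangle_\gamma=m$. The function $Y(x)=\langle u,K(\delta_x-P_0)\rangle_\gamma$ satisfies
\[
|Y|\le1,\qquad \E_WY=m,\qquad \|T_N\|_\gamma\ge\frac1{\sqrt N}\sum_nY(x^{(n)}).
\]
Change measure from $P_0$ to $P_W$, and use $e^{-t}\le1-t+t^2$ for $|t|\le1$:
\begin{equation}\label{eq:chernoff}
\E_0[\omega_N\Lambda_N(W)]=\E_W\omega_N
\le\big(\E_We^{-Y/\sqrt N}\big)^N
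\le\Big(1-\frac m{\sqrt N}+\frac1N\Big)^N
\le e^{1-m\sqrt N}.
\end{equation}
Lemma~\ref{lem:sep} gives $m\ge c\rho(W)$, which proves the first inequality. The second follows from $\langle h,U_N\rangle\le\cI[h]/4+\cI[\Delta_N]$, which is the inequality $\cI[h/2-\Delta_N]\ge0$ expanded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\varepsilon\in(0,1)$ so small that the balls $B_g=\{\|W-g\|<\varepsilon\}$, $g\in\cH$, are disjoint, $\pi$ is bounded on them, and $W^\flat=g^{-1}W$ on $B_g$. For (ii), require also that $B$ contain $B_I$ and miss the other balls. These balls lie in $\GL$. We have $\rho(W)=\|W-g\|$ on $B_g$, and $\rho\ge\varepsilon$ outside their union. Define
\[
\lambda_N(h)=\Lambda_N(I+h/\sqrt N),
\qquad
\pi_{N,g}(h)=\pi\big(g(I+h/\sqrt N)\big)
\qquad\text{for }\|h\|<\varepsilon\sqrt N,
\]
and let both vanish for other $h$. The posterior is the normalization of $\nu_N(dW)=N^{q/2}\Lambda_N(W)\Pi(dW)$. By Lemma~\ref{lem:ident}, the restriction of $\nu_N$ to $B_g$ has density $\lambda_N\pi_{N,g}$ in the coordinate $h$ given by $W=g(I+h/\sqrt N)$.

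\medskip\noindent\textbf{Two estimates.}
Since $1/\omega_N=O_P(1)$, Markov's inequality shows that nonnegative variables $V_N$ are $o_P(1)$ whenever $\E_0[\omega_NV_N]\to0$. By Lemma~\ref{lem:weight} and Fubini's theorem, $\E_0[\omega_N\nu_N(\rho\ge\varepsilon)]\le N^{q/2}e^{1-c\varepsilon\sqrt N}\to0$. Hence
\begin{equation}\label{eq:far}
\nu_N(\rho\ge\varepsilon)=o_P(1).
\end{equation}

Next, let $b_N(h)$ be nonrandom, uniformly bounded functions that converge to a constant $b$ in Lebesgue measure on bounded sets. We claim that
\begin{equation}\label{eq:near}
\int|\lambda_Nb_N-b\,\Gamma_N|\,dh=o_P(1).
\end{equation}
After multiplication by $\omega_N$, the left side has expectation at most
\[
\|b_N\|_\infty\int\E_0\big[\omega_N|\lambda_N(h)-\Gamma_N(h)|\big]\,dh
+\int|b_N(h)-b|\,e^{-\cI[h]/4}\,dh .
\]
For fixed $h$, the variable $\omega_N|\lambda_N(h)-\Gamma_N(h)|$ is at most $\lambda_N(h)+1$. By Lemma~\ref{lem:local}(b) it is uniformly integrable and $o_P(1)$, so its expectation tends to zero. By Lemma~\ref{lem:weight} that expectation is at most $e^{1-c\|h\|}+e^{-\cI[h]/4}$. Both integrals therefore tend to zero by dominated convergence, which proves \eqref{eq:near}.

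Completing the square gives $\Gamma_N=C_N\varphi_N$, where $\varphi_N$ is the density of $\mathcal N(\Delta_N,\cI^{-1})$ and $C_N=Ce^{\cI[\Delta_N]/2}$ for a constant $C>0$. Thus $C\le C_N=O_P(1)$. Each part of the theorem now follows from a choice of $b_N$.

\medskip\noindent\textbf{Part (ii).}
Take $b_N=\pi_{N,I}$ and $b=\pi(I)>0$. Then $\nu_N(B_I)=\pi(I)C_N+o_P(1)$ is bounded away from zero and infinity in probability. Dividing \eqref{eq:near} by this mass proves \eqref{eq:bvm} for $\Pi_N(\,\cdot\mid B_I)$. By \eqref{eq:far}, $\nu_N(B\setminus B_I)=o_P(1)$, so it also holds for $\Pi_N(\,\cdot\mid B)$.

\medskip\noindent\textbf{Part (i).}
On $B_g$ we have $d_\pm(W,I)\le\|h\|/\sqrt N$. For each $g\in\cH$, take $b_N=\pi_{N,g}\one\{\|h\|>M_N\}$ and $b=0$. Together with \eqref{eq:far}, this gives $\nu_N\big(d_\pm(W,I)>M_N/\sqrt N\big)=o_P(1)$. Divide by the total mass of $\nu_N$, which is at least $\nu_N(B_I)$.

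\medskip\noindent\textbf{Part (iv).}
Take $b_N=\pi_{N,g}$ and $b=\pi(g)$, and sum over $g\in\cH$. With \eqref{eq:far}, this shows that the image of $\nu_N$ under $W\mapsto\sqrt N(W^\flat-I)$ is within $o_P(1)$ in total variation of the measure with density $\big(\sum_{g\in\cH}\pi(g)\big)C_N\varphi_N$. Normalizing gives the claim.

\medskip\noindent\textbf{Part (iii).}
The normal law gives $\{\|h\|<\varepsilon\sqrt N\}$ probability $1-o_P(1)$. So by (ii), assertion \eqref{eq:bvm} is equivalent to $\Pi_N(B_I)=1-o_P(1)$. By \eqref{eq:far} and the bounds on $\nu_N(B_I)$, this is equivalent to $\nu_N(B_g)=o_P(1)$ for all $g\in\cH\setminus\{I\}$. Fix such a $g$. For each $R>0$ and all large $N$,
\begin{equation}\label{eq:mass}
\int_{\|h\|<R}\pi_{N,g}\,dh=N^{q/2}\,\Pi\big(\|W-g\|<R/\sqrt N\big).
\end{equation}
If \eqref{eq:criterion} holds, then \eqref{eq:mass} tends to zero for every $R$. Taking $b_N=\pi_{N,g}$ and $b=0$ gives $\nu_N(B_g)=o_P(1)$.

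Conversely, suppose $\nu_N(B_g)=o_P(1)$. Since $\pi_{N,g}$ is uniformly bounded, \eqref{eq:near} with $b_N=b=1$ gives $\int\Gamma_N\pi_{N,g}\,dh=o_P(1)$. As $\sup_{\|h\|<1}1/\Gamma_N(h)=O_P(1)$, the nonrandom quantity \eqref{eq:mass} with $R=1$ tends to zero. This is \eqref{eq:criterion} along $r=N^{-1/2}$, and monotonicity in $r$ extends it to all $r\downarrow0$.
\end{proof}

\section{Centering at a Local Maximum Likelihood Estimator}\label{app:mle}

This appendix is not used in the proof of Theorem~\ref{thm:main}. Assume in addition, as in (A1) and (A4) of \citet{DGP}, that each $p_k$ is $C^3$ and that for some $\delta>0$,
\[
\sup_{|u|\le\delta}|\psi_k''(S_k+u)|\le G_k(S_k),
\qquad
\E\big[G_k(S_k)\|S\|^3\big]<\infty .
\]
We show that a $\sqrt N$-consistent local maximizer of the likelihood exists with probability tending to one, and that every such maximizer is efficient.

Let $r_N(h)=\log\Lambda_N(I+h/\sqrt N)-\log\Gamma_N(h)$ and fix $R>0$. Finite variance gives $\max_n\|x^{(n)}\|=o_P(\sqrt N)$. So, with probability tending to one, $\|hx^{(n)}\|/\sqrt N\le\delta$ for all $n\le N$ and $\|h\|\le R$. On this event, the third derivatives of $r_N$ on the ball $\|h\|\le R$ are bounded by a constant times
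\[
N^{-3/2}\sum_n\Big(1+\|x^{(n)}\|^3\sum_kG_k(x_k^{(n)})\Big)=O_P(N^{-1/2}).
\]
Thus $r_N$ differs from its quadratic Taylor polynomial at zero by $o_P(1)$ in the $C^1$ norm of the ball. By \eqref{eq:lan}, that polynomial is $o_P(1)$ at each point of the ball. Its coefficients are fixed linear combinations of finitely many such values, so they are $o_P(1)$ too. Hence $r_N=o_P(1)$ in $C^1$ on every ball.

Now $\log\Gamma_N(h)=\log\Gamma_N(\Delta_N)-\cI[h-\Delta_N]/2$ and $\Delta_N=O_P(1)$. With probability tending to one, the maximum of the likelihood over $\|h-\Delta_N\|\le1$ is therefore attained in the interior. Any sequence of stationary points $\widehat h_N=O_P(1)$ satisfies $\cI(\widehat h_N-\Delta_N)=\nabla r_N(\widehat h_N)=o_P(1)$. So $\widehat h_N=\Delta_N+o_P(1)$, as required.

\end{document}
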